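\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,array,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tp}{^{\mathsf T}}

\title{High-Accuracy Integrators for Degenerate Reverse-Time Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the number of learned-score evaluations needed to reverse a nonlinear
forward diffusion whose noise is state dependent and arbitrarily degenerate.
The data have finite Fisher information $J$.  The learned score is any Borel
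function, and its error is measured in mean square along the noise directions.
Given bounds on $r$ derivatives of the coefficients, a randomized integrator
reaches total-variation discretization error $\varepsilon$ with
$O((J/\varepsilon^2)^{1/(r-2)})$ evaluations, up to logarithms.  Smooth
coefficients therefore give every order of convergence, with no ellipticity,
bracket, or kernel assumption.  If the Lie brackets are finitely generated, the
count is polynomial in $\log(J/\varepsilon)$.  This covers uniformly
hypoelliptic diffusions and all real-analytic diffusions on a torus.
Smoothness alone cannot give such a count: already in dimension two, every
algorithm can be forced to make $J^{c/r}$ evaluations.  Simulation of the
known, score-free dynamics is not counted.
\end{abstract}

\noindent\textbf{Keywords.}
Reverse-time stochastic differential equations, degenerate diffusions,
Malliavin calculus, query complexity, score-based generative models.

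\medskip
\noindent\textbf{2020 Mathematics Subject Classification.}
65C30, 60H07, 60J60.

\section{Introduction}\label{sec:intro}

\subsection{Background}

A score-based model~\cite{ho,song} noises the data by a stochastic differential
equation (SDE) and simulates the time reversal with a network in place of the
score.  The cost of a sample is the number $N$ of network evaluations.  For
Gaussian noising this cost is well understood.  The standard sampler reaches
total variation (TV) error $\varepsilon$ with $\widetilde O(d/\varepsilon)$
evaluations~\cite{liyan}, and newer samplers need only
$\operatorname{polylog}(1/\varepsilon)$~\cite{ccdr,wz,settling}.

Much less is known for other forward dynamics.  Our starting point is
Nakano~\cite{nakano}, who treats a linear drift with a bounded nonlinear
perturbation and elliptic, state-independent noise.  For data with finite Fisher
information, that paper obtains the rate $N^{-1/2}$ with learned scores,
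conditionally on a hypothesis about the transition kernel.  It obtains $N^{-1}$
with exact scores and smooth densities.  It leaves open the derivation of the
kernel hypothesis, state-dependent noise, unbounded nonlinear drift, and first
order with learned scores.

Degenerate noise, as in kinetic models~\cite{cld}, adds a further obstacle.
The network then gives derivatives of the log density only along the noise
directions.  Density ratios can no longer be computed by line integrals, and
the transition law need not have a density.  We ask what it costs to reverse a
diffusion in this generality.

\subsection{The admissible forward dynamics}

On $\mathcal X=\R^d$ or $\mathbb T^d$, the forward process is
\begin{equation}\label{eq:forward}
 dX_t=V_0(t,X_t)\,dt+\sum_{j=1}^mV_j(t,X_t)\circ dW^j_t,
 \qquad X_0\sim\mu_{data},\quad t\in[0,T],
\end{equation}
with smooth vector fields.  We study two regimes.  Condition (S) asks only for
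bounded coefficients and derivatives.  Condition (H) is the UFG condition of
Kusuoka and Stroock~\cite{ks,kusuoka}, which says that the Lie brackets are
finitely generated.  It allows an unbounded drift.

\subsection{Our contribution}

\noindent\textbf{(a) Error and cost of the sampler.}
Let $\nu$ be the initial law of the sampler, $\mu_T$ the law of $X_T$, and
$\mathcal E$ the $L^2$ score error.  For each $\varepsilon$, the output law
$\hat\mu$ satisfies
\begin{equation}\label{eq:goal}
 D_{TV}(\mu_{data},\hat\mu)\le D_{TV}(\nu,\mu_T)+\tfrac12\mathcal E+\varepsilon .
\end{equation}
The first two terms are the usual bound for the continuous-time reverse SDE.
If the data have Fisher information $J_1\ge1$, Theorem~\ref{thm:main} gives
\[
 \E N\lesssim
 \begin{cases}
  (J_1/\varepsilon^2)^{1/(r-2)}\operatorname{polylog}(J_1/\varepsilon)
    &\text{under (S), with $r$ bounded derivatives},\\
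  \operatorname{polylog}(J_1/\varepsilon)&\text{under (H)}.
 \end{cases}
\]
Under (H) with a fixed bracket depth, the constant is polynomial in the
dimension and the coefficient bounds.  For coordinatewise noising it is nearly
linear in the dimension (Corollary~\ref{cor:product}).  With early stopping,
the result under (H) holds for arbitrary data.

\noindent\textbf{(b) A lower bound.}
Under (S) alone, any algorithm can need $J_1^{c/r}$ evaluations at constant
accuracy (Theorem~\ref{thm:lower}).  The optimal exponent of $J_1$ is therefore
of order $1/r$.  For $C^\infty$ coefficients the cost is $J_1^{o(1)}$, and no
single subpolynomial bound covers them all.

\noindent\textbf{(c) Mechanism.}
At each point of a random grid, the sampler draws two score-free candidates and
uses one score evaluation to choose between them.  Apart from a rare
truncation, this reproduces the law of the learned reverse SDE exactly
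(Theorem~\ref{thm:disc}).  The choice uses a Malliavin weight.  Two observations
remove the bracket condition.  First, an added isotropic noise of size $\kappa$
makes any smooth system finitely generated on times of order
$\kappa^{2/(r-2)}$, and its price is only $\kappa\sqrt{J_1}$.  Second, on such
times the score splits into a part with good moments and a small remainder
(Theorem~\ref{thm:score}).

\noindent\textbf{Positioning.}
Table~\ref{tab:comparison} lists the closest guarantees known to us.  Several
ingredients are borrowed.  The Malliavin weights are those of Kusuoka and
Stroock~\cite{ks,kusuoka}.  We redo their estimates because we need polynomial
dependence on the moment order and the dimension, and uniformity as the noise
degenerates.  Duhamel expansions at random times underlie the signed estimators
of~\cite{bkh,htt}.  For elliptic noise, such expansions have been turned into
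samplers by Blanchet, Jin, and Liu~\cite{bjl} and by Wang and Zhang~\cite{wz};
see also~\cite{ccrz} for rejection on path space.  Encoding a drift in a coin
that selects between symmetric candidates is the idea of the skew-symmetric
schemes in~\cite{skew}.  Hiding part of the score inside the error budget is
also the principle of the Gaussian lower bounds in~\cite{wz}.

\begin{table}[tb]
\centering
\caption{Score evaluations for TV discretization error $\varepsilon$.}
\label{tab:comparison}
\footnotesize
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.19\linewidth}
>{\raggedright\arraybackslash}p{.30\linewidth}
>{\raggedright\arraybackslash}p{.27\linewidth}
>{\raggedright\arraybackslash}p{.14\linewidth}@{}}
\hline
Work & Forward dynamics & Further assumptions & Evaluations\\
\hline
\cite{ccdr,wz} & Gaussian, elliptic & early stopping
 & $\operatorname{polylog}(1/\varepsilon)$\\
\cite{chen,conforti} & linear kinetic & Lipschitz score or finite Fisher
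 information & $\varepsilon^{-2}$\\
Xu et al.~\cite{xu} & Brownian motion on a manifold & early stopping
 & $\varepsilon^{-2}$\\
Nakano~\cite{nakano} & linear plus bounded drift, additive elliptic noise
 & finite Fisher information, kernel hypothesis & $\varepsilon^{-2}$\\
Present work, (H) & finitely generated brackets & finite Fisher information or
 early stopping & $\operatorname{polylog}(1/\varepsilon)$\\
Present work, (S) & any $C_b^\infty$ diffusion & finite Fisher information
 & $\varepsilon^{-o(1)}$\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Notation.}
Vector fields act on functions by $Vf=V\cdot\nabla f$, and
$[V,U]=(\nabla U)V-(\nabla V)U$.  The matrix with columns $V_1,\dots,V_m$ is
$\sigma$.  We write $|\cdot|$ for the Euclidean norm of a vector or matrix,
$\|\cdot\|_q$ for the $L^q$ norm, $e_i$ for the coordinate vectors, and $\Pi_B$
for the projection onto the centered ball of radius $B$.  The Fisher
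information of a density is $J(p)=\int|\nabla p|^2/p$.

\section{Setting and structural identities}\label{sec:setup}

Let $\mu_t$ be the law of $X_t$, and $p_t$ its density when there is one.  For a
time-dependent field $U$, put
\[
 \ad_jU:=[V_j,U]\quad(1\le j\le m),\qquad \ad_0U:=\partial_tU+[V_0,U].
\]
A \emph{word} is a sequence $\alpha=(i,j_1,\dots,j_l)$ with $1\le i\le m$,
$l\ge0$, and $j_1,\dots,j_l\in\{0,\dots,m\}$.  Its bracket is
$V_\alpha:=\ad_{j_l}\cdots\ad_{j_1}V_i$.  Its degree $\|\alpha\|$ is $l$ plus the
number of zeros in $\alpha$.  Appending a letter $j$ gives the word $\alpha j$.

Fix an integer $k\ge0$ and a number $K\ge2$, and let $\mathcal A$ be the set of
words of degree at most~$k$.

\noindent\textbf{Data condition.}
\begin{enumerate}
\item[(D)] $\mu_{data}$ has a weakly differentiable density $p_0$ with
$J_1:=J(p_0)<\infty$.
\end{enumerate}

\noindent\textbf{Coefficient conditions.}
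\begin{enumerate}
\item[(F)] The fields are smooth, and $V_1,\dots,V_m,\nabla V_0$ are bounded
together with all their derivatives.  The number $K$ dominates $d$, $m$, $T$,
$|\nabla V_0|$, $|\nabla^2V_0|$, and $|\nabla^lV_j|$ for $j\ge1$, $0\le l\le3$.
\item[(H)] There is $\Lambda\ge1$ such that every word $\alpha$ of degree $k+1$
or $k+2$ satisfies
\[
 V_\alpha=\sum_{\beta\in\mathcal A}c_{\alpha\beta}V_\beta,\qquad
 |c_{\alpha\beta}|+|\nabla c_{\alpha\beta}|\le K\Lambda^{\|\alpha\|-\|\beta\|},
\]
with smooth scalar functions $c_{\alpha\beta}(t,x)$.
\item[(S)] The fields $V_0,\dots,V_m$ and their derivatives in $(t,x)$ up to
order $k+3$ are bounded by~$K$.
\end{enumerate}
Condition (F) is always in force, and (H) and (S) are alternatives.  Constants
$c,C>0$ depend only on $k$ and may change from line to line.  In particular
$|\mathcal A|\le K^C$.

The \emph{horizontal score} $u_t\in L^1(\mu_t;\R^m)$ is defined by
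\begin{equation}\label{eq:score}
 \int\sigma(t,\cdot)\tp\nabla f\,d\mu_t=-\int f\,u_t\,d\mu_t,
 \qquad f\in C_c^\infty(\mathcal X).
\end{equation}
If $J(p_t)<\infty$, then $u^j_t=V_j\log p_t+\dv V_j$.
Theorem~\ref{thm:score} shows that $u_t$ exists in all cases considered, and we
take a jointly Borel version.  A \emph{learned score} is any Borel map
$\mathbf s:[0,T]\times\mathcal X\to\R^m$.  Its error is
\[
 \mathcal E_\delta^2:=\int_\delta^T\E|\mathbf s(t,X_t)-u_t(X_t)|^2\,dt,
 \qquad \mathcal E:=\mathcal E_0 .
\]

Let $X^{r,x}_t$ be the solution started from $x$ at time $r$, and put
$\Phi_t:=\nabla_xX_t^{r,x}$.  The map $x\mapsto X^{r,x}_t$ is a smooth
diffeomorphism~\cite{kunita}.  The Burkholder--Davis--Gundy (BDG) inequality,
whose constant is $O(\sqrt q)$, and Gronwall's lemma give
\begin{equation}\label{eq:flow}
 \Big\|\sup_{r\le t\le s}\big(|\Phi_t|+|\Phi_t^{-1}|+|\nabla_x\Phi_t^{-1}|\big)\Big\|_q
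 \le K^Ce^{(Kq)^C(s-r)},\qquad q\ge2 .
\end{equation}
Put $\ad_0':=\ad_0+\frac12\sum_{j\ge1}\ad_j^2$.  Along $X^{r,x}$, every smooth
field $U$ satisfies the It\^o equation~\cite[Section~2.3]{nualart}
\begin{equation}\label{eq:pullback}
 d\big(\Phi_t^{-1}U\big)
 =\Phi_t^{-1}(\ad_0'U)\,dt+\sum_{j=1}^m\Phi_t^{-1}(\ad_jU)\,dW_t^j .
\end{equation}
Define $U_\alpha$ like $V_\alpha$, with $\ad_0'$ in place of $\ad_0$.  In each
degree up to $k+2$, the two families are linear combinations of each other,
with constant coefficients bounded by $K^C$.  Hence (H) passes to the
$U_\alpha$, with $K^C$ in place of~$K$.

\section{Integration-by-parts and score estimates}\label{sec:ibp}

The following estimate takes the place of a kernel hypothesis.  Its constants
grow polynomially in $q$, so we can later take $q$ of order
$\log(1/\varepsilon)$.

\begin{thm}[Weights with polynomial moments]\label{thm:ibp}
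Assume \textup{(H)}.  Let $q\ge2$, $x\in\mathcal X$, and $0\le r<s\le T$ with
$h:=s-r\le\Lambda^{-2}(Kq)^{-C}$.  There are $\R^m$-valued measurable functions
$M,M'$ of $(r,s,x)$ and the Brownian increments on $[r,s]$ such that
$\|M\|_q+\|M'\|_q\le(Kq)^C$ and, for $f\in C_b^\infty$,
\begin{align}
 \sqrt h\,\sigma(r,x)\tp\nabla_x\E f(X^{r,x}_s)&=\E\big[f(X^{r,x}_s)M\big],
 \label{eq:ibp1}\\
 \sqrt h\,\E\big[\sigma(s,X^{r,x}_s)\tp\nabla f(X^{r,x}_s)\big]
 &=\E\big[f(X^{r,x}_s)M'\big].\label{eq:ibp2}
\end{align}
\end{thm}

\begin{proof}
Call a random quantity \emph{tame} if, for some $C$ and all $q\ge2$, its $L^q$
norm is at most $(Kq)^C$ whenever $h\le\Lambda^{-2}(Kq)^{-C}$, uniformly in the
other parameters.  For a process we apply this to its supremum.  By H\"older's
inequality, sums of $K^C$ and products of $C$ tame quantities are tame.

Step 1: a linear system.
For $v\in[0,1]$, put $\widetilde W^0_v:=v$ and
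$\widetilde W^j_v:=h^{-1/2}(W^j_{r+hv}-W^j_r)$.  Let $Z_\alpha(v)$ be
$h^{\|\alpha\|/2}\Phi^{-1}U_\alpha$ at time $r+hv$, and let $Z$ be the matrix
with rows $Z_\alpha\tp$, $\alpha\in\mathcal A$.  By~\eqref{eq:pullback},
\begin{equation}\label{eq:Z}
 dZ_\alpha=\sum_{j=0}^mZ_{\alpha j}\,d\widetilde W^j .
\end{equation}
Use (H) to expand the terms with $\alpha j\notin\mathcal A$.  Then
$Z(v)=A(v)Z(0)$, where
\[
 dA=\sum_{j=0}^m\big(S^j+R^j(v,X^{r,x}_{r+hv})\big)A\,d\widetilde W^j,
 \qquad A(0)=I .
\]
Here $S^j_{\alpha\beta}:=\mathbf 1_{\{\beta=\alpha j\}}$.  The entry
$R^j_{\alpha\beta}$ is $h^{(\|\alpha j\|-\|\beta\|)/2}c_{\alpha j,\beta}$ if
$\alpha j\notin\mathcal A$, and zero otherwise.  Thus
$|R^j|+|\nabla R^j|\le K^C\Lambda\sqrt h$.  Let $\bar A$ solve the same equation
with $R^j=0$.  Its law depends neither on $h$ nor on the vector fields.

Consider the operators
$\mathcal SY:=\sum_j\int_0^\cdot S^jY\,d\widetilde W^j$ and
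$\mathcal RY:=\sum_j\int_0^\cdot R^jY\,d\widetilde W^j$ on continuous adapted
processes with norm $\|\sup|Y|\|_q$.  By BDG, their norms are at most $(Kq)^C$
and $(Kq)^C\Lambda\sqrt h$.  Any product of $k+1$ matrices $S^j$ vanishes, so
$\mathcal S^{k+1}=0$.  Hence $(I-\mathcal S)^{-1}$ has norm at most $(Kq)^C$.
A Neumann series gives the same for $(I-\mathcal S-\mathcal R)^{-1}$ when
$h\le\Lambda^{-2}(Kq)^{-C}$.  Since
$A-\bar A=(I-\mathcal S)^{-1}\mathcal RA$ and $(\bar A-I)^{k+1}=0$,
\begin{equation}\label{eq:tame}
 A,\quad \bar A,\quad \bar A^{-1},\quad (\Lambda\sqrt h)^{-1}(A-\bar A)
 \qquad\text{are tame.}
\end{equation}
Let $D$ be the Malliavin derivative with respect to $\widetilde W$.  On $[v,1]$,
the process $D_v^jA$ solves the same linear equation with forcing term
\[
 (S^j+R^j)A(v)+\sum_l\int_v^\cdot(\nabla R^l\cdot D^j_vX)A\,d\widetilde W^l .
\]
This term is tame by~\eqref{eq:flow}.  So $D_vA$ is tame, and likewise
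$D_v\bar A$.

Let $G$ and $\bar G$ consist of the $m$ rows of degree zero of $A$ and $\bar A$.
Set
\[
 \Gamma:=\int_0^1G\tp G\,dv,\qquad\bar\Gamma:=\int_0^1\bar G\tp\bar G\,dv .
\]

Step 2: $\bar\Gamma^{-1}$ is tame.
For $\beta=(i,j_1,\dots,j_l)$, the only nonzero entry in column $\beta$ of
$\bar G(v)$ is in row $i$.  It equals the iterated It\^o integral
\[
 \int_{v>v_1>\dots>v_l>0}d\widetilde W^{j_l}_{v_l}\cdots d\widetilde W^{j_1}_{v_1}.
\]
Two such integrals are orthogonal unless they have the same sequence of nonzero
letters.  For a fixed sequence of length $l'$, integrating out the zero letters
gives kernels that are multiples of distinct monomials in the $l'+1$ time gaps.
These are linearly independent, and their Gram matrix depends only on $k$ and
$l'$.  Therefore $\E\,\xi\tp\bar\Gamma\xi\ge c|\xi|^2$ for all
$\xi\in\R^{\mathcal A}$.  The variable $\xi\tp\bar\Gamma\xi$ is nonnegative and
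has chaos degree at most $2k$.  Hypercontractivity and the Paley--Zygmund
inequality give
\begin{equation}\label{eq:pz}
 \PP\big(\xi\tp\bar\Gamma\xi\ge c|\xi|^2\big)\ge c .
\end{equation}

Fix a unit vector $\xi$ and an integer $n\ge2$.  Given the past at time $i/n$,
the process $\bar G(i/n+v)\xi$, $0\le v\le1/n$, is distributed as
$\bar G'(nv)\diag(n^{-\|\beta\|/2})\bar A(i/n)\xi$, where $\bar G'$ is an
independent copy of $\bar G$.  By~\eqref{eq:pz}, with conditional probability at
least $c$,
\[
 \int_{i/n}^{(i+1)/n}|\bar G\xi|^2dv\ge c\,n^{-k-1}|\bar A(i/n)\xi|^2 .
\]
The probability that this fails for every $i$ is at most $e^{-cn}$.  Let
$\Omega_n$ be the event that $|\bar A|$ and $|\bar A^{-1}|$ stay below $n$.  On
$\Omega_n$, one success gives $\xi\tp\bar\Gamma\xi\ge cn^{-k-3}$, and also
$|\bar\Gamma|\le n^2$.  Take a union bound over a net of the unit sphere with
mesh $cn^{-k-5}/4$.  This yields
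\[
 \PP\big(\lambda_{\min}(\bar\Gamma)<\tfrac c2n^{-k-3}\big)
 \le n^{C|\mathcal A|}e^{-cn}+\PP(\Omega_n^c).
\]
The first term is at most $n^{-q}$ once $n\ge(Kq)^C$.  The second is at most
$((Kq)^C/n)^q$ by~\eqref{eq:tame}.  So the probability is at most
$((Kq)^C/n)^q$ for all $n\ge2$ and $q\ge2$, the bound being trivial for smaller
$n$.  Integrating this tail shows that $\bar\Gamma^{-1}$ is tame.

Step 3: $\Gamma^{-1}$ is tame.
Indicate the interval length by a superscript.  For $0<\theta\le1$ we have
$G^{\theta h}(v)=G^h(\theta v)\diag(\theta^{-\|\beta\|/2})$.  Hence
\[
 \lambda_{\min}(\Gamma^h)\ge\theta^{k+1}\lambda_{\min}(\Gamma^{\theta h}),
 \qquad
 \lambda_{\min}(\Gamma^{\theta h})^{1/2}\ge
 \lambda_{\min}(\bar\Gamma^{\theta h})^{1/2}-\sup|A^{\theta h}-\bar A^{\theta h}| .
\]
By Step 2 and~\eqref{eq:tame}, for $h\le\Lambda^{-2}(Kq)^{-C}$,
\begin{align*}
 \PP\big(\lambda_{\min}(\Gamma^h)<\theta^{k+3/2}\big)
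 &\le\PP\big(\lambda_{\min}(\bar\Gamma)<4\theta^{1/2}\big)
 +\PP\big(\sup|A^{\theta h}-\bar A^{\theta h}|>\theta^{1/4}\big)\\
 &\le\big((Kq)^C\theta^{1/4}\big)^q .
\end{align*}
Thus $\Gamma^{-1}$ is tame, and so is
$D_v\Gamma^{-1}=-\Gamma^{-1}(D_v\Gamma)\Gamma^{-1}$.

Step 4: the weights.
At time $r+hv$ we have $\Phi^{-1}\sigma=Z(0)\tp G(v)\tp$.  Therefore
$D_vX^{r,x}_s=\sqrt h\,\Phi_sZ(0)\tp G(v)\tp$.  Let $\xi$ be $G(0)\tp e_i$ or
$G(1)\tp e_i$, and put $g_v:=G(v)\Gamma^{-1}\xi$.  Then
\[
 \int_0^1D_vX^{r,x}_s\,g_v\,dv=\sqrt h\,\Phi_sZ(0)\tp\xi .
\]
This equals $\sqrt h\,\Phi_sV_i(r,x)$ in the first case and
$\sqrt h\,V_i(s,X_s^{r,x})$ in the second.  By duality,
\eqref{eq:ibp1} and~\eqref{eq:ibp2} hold if $M_i$ and $M_i'$ are the
corresponding Skorokhod integrals
\begin{equation}\label{eq:weight}
 D^*g=(\Gamma^{-1}\xi)\cdot\int_0^1G\tp d\widetilde W
 -\int_0^1\tr\big(G(v)D_v(\Gamma^{-1}\xi)\big)\,dv .
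\end{equation}
Every factor on the right is tame.
\end{proof}

The next result is the analogue of the uniform Fisher bound
in~\cite[Theorem~1]{nakano}.  Integrating by parts along the flow avoids any
reference to the kernel.

\begin{prop}[Propagation of Fisher information]\label{prop:fisher}
Under \textup{(D)}, $J(p_t)\le K^Ce^{K^Ct}(1+J_1)$.  In particular,
$\bar J:=\sup_{0\le t\le T}J(p_t)<\infty$.
\end{prop}

\begin{proof}
Put $\zeta_i(x):=\Phi_t^{-1}e_i$ for the flow started at time $0$.  For
$f\in C_c^\infty$, we have
$(\partial_if)(X^{0,x}_t)=\zeta_i\cdot\nabla_x[f(X^{0,x}_t)]$.  Integrating by
parts against $p_0$ shows that $\mu_t$ has a density in $W^{1,1}$ with
\[
 \partial_i\log p_t(X_t)
 =\E\big[(\zeta_i\cdot\nabla\log p_0+\dv\zeta_i)(X_0)\,\big|\,X_t\big].
\]
The flow is independent of $X_0$.  Apply Jensen's inequality
and~\eqref{eq:flow}.
\end{proof}

\begin{thm}[Size of the horizontal score]\label{thm:score}
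Let $q\ge2$ and $0<h\le t\le T$.
\begin{enumerate}
\item[\textup{(i)}] Assume \textup{(H)} and $h\le\Lambda^{-2}(Kq)^{-C}$.  For
arbitrary data, $\|u_t(X_t)\|_q\le(Kq)^Ch^{-1/2}$.
\item[\textup{(ii)}] Assume \textup{(S)}, \textup{(D)}, and $h\le K^{-C}$.  Then
$u_t=u_t'+u_t''$ with
\[
 \|u_t'(X_t)\|_q\le(Kq)^Ch^{-1/2},\qquad
 \|u_t''(X_t)\|_2\le K^Ch^{(k+1)/2}(1+\bar J)^{1/2}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Put $r:=t-h$.  In case (i), the Markov property and~\eqref{eq:ibp2} show that
$u_t(X_t)=-h^{-1/2}\E[M'\mid X_t]$ satisfies~\eqref{eq:score}.  Jensen's
inequality gives the bound.

For (ii), keep the notation of the preceding proof on $[r,t]$.  The estimates
on $\mathcal S$, $\bar A$, and $\bar\Gamma$ did not use (H), and they hold for
all $q$.  By~\eqref{eq:Z},
\[
 Z-\bar AZ(0)=(I-\mathcal S)^{-1}\sum_j\int_0^\cdot H^j\,d\widetilde W^j ,
\]
where row $\alpha$ of $H^j$ is $Z_{\alpha j}\tp$ if $\alpha j\notin\mathcal A$,
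and zero otherwise.  These words have degree $k+1$ or $k+2$.  By (S), their
brackets and the gradients of their brackets are bounded by $K^C$.  Let
$\rho(v,x)$ be $\Phi^{-1}\sigma$ at time $r+hv$, minus $Z(0)\tp\bar G(v)\tp$.
The last display, its derivative in $x$, and~\eqref{eq:flow} give
\[
 \|\rho(v,x)\|_4+\|\nabla_x\rho(v,x)\|_4\le K^Ch^{(k+1)/2}.
\]
Set
\[
 g_v:=\bar G(v)\bar\Gamma^{-1}\bar G(1)\tp e_i,\qquad
 \zeta(x):=\rho(1,x)e_i-\int_0^1\rho(v,x)g_v\,dv .
\]
The process $g$ does not depend on $x$.  As in~\eqref{eq:weight},
$\|D^*g\|_q\le(Kq)^C$.  Moreover,
$\|\zeta(x)\|_2+\|\dv\zeta(x)\|_2\le K^Ch^{(k+1)/2}$.  The computation of Step 4
now reads
\[
 h^{-1/2}\int_0^1D_vX_t^{r,x}g_v\,dv=V_i(t,X^{r,x}_t)-\Phi_t\zeta(x).
\]
Take the scalar product with $\nabla f(X^{r,x}_t)$, and integrate against
$p_r(x)\,dx$ and $\PP$.  The term with $\zeta$ is
$\zeta\cdot\nabla_x[f(X^{r,x}_t)]$, and we integrate it by parts in $x$.  This
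gives
\[
 \E\,V_if(X_t)=\E\Big[f(X_t)\big\{h^{-1/2}D^*g
 -(\zeta\cdot\nabla\log p_r+\dv\zeta)(X_r)\big\}\Big].
\]
Conditioning the two terms in braces on $X_t$ defines the $i$th components of
$-u_t'$ and $-u_t''$.  The bounds follow from Jensen's inequality and the
independence of the field $\zeta$ from~$X_r$.
\end{proof}

\section{Randomized sampler and convergence analysis}\label{sec:sampler}

\subsection{Reverse-time SDE}

Fix $\kappa\in[0,1]$.  The \emph{reference system} consists of
$\widehat V_0(t,\cdot):=-V_0(T-t,\cdot)$ and
$\widehat V_j(t,\cdot):=V_j(T-t,\cdot)$ for $1\le j\le m$.  When $\kappa>0$, it
also contains $\widehat V_{m+l}:=\kappa e_l$ for $1\le l\le d$.  For a bounded
Borel control $w$, consider
\begin{equation}\label{eq:reverse}
 dY_t=\Big(\widehat V_0+\sum_{j\ge1}w^j\widehat V_j\Big)(t,Y_t)\,dt
 +\sum_{j\ge1}\widehat V_j(t,Y_t)\circ dW^j_t .
\end{equation}
By Girsanov's theorem it has a weak solution, unique in law.  A
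\emph{reference step} is a transition of~\eqref{eq:reverse} with $w=0$.  It
involves neither the data nor the network.  Write $P_{r,s}$ for its kernel and
$\widehat\sigma$ for its noise matrix.

Set $u^\kappa_t:=u_t$ if $\kappa=0$, and
$u_t^\kappa:=(u_t,\frac\kappa2\nabla\log p_t)$ if $\kappa>0$.

\begin{prop}[Continuous-time error]\label{prop:girsanov}
Let $0\le\delta<T$.  Assume \textup{(D)}, or assume \textup{(H)} with $\kappa=0$
and $\delta>0$.  If $Y_0\sim\mu_T$, then
\[
 D_{TV}\big(\mu_\delta,\mathcal L(Y_{T-\delta})\big)\le\frac12
 \Big(\int_\delta^T\E|u^\kappa_t(X_t)-w(T-t,X_t)|^2dt\Big)^{1/2}.
\]
\end{prop}

\begin{proof}
Let $f\in C_c^\infty$.  Identity~\eqref{eq:score} gives
$\mu_t(V_j^2f)=-\mu_t(u^j_tV_jf)$.  Under (D), also
$\mu_t(\Delta f+\nabla\log p_t\cdot\nabla f)=0$.  The forward equation can thus
be written as
\[
 -\frac d{dt}\mu_t(f)=\mu_t\Big(-V_0f+\frac12\sum_{j=1}^mV_j^2f
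 +\sum_{j=1}^mu^j_tV_jf+\frac{\kappa^2}2\Delta f
 +\frac{\kappa^2}2\nabla\log p_t\cdot\nabla f\Big).
\]
This says that $(\mu_{T-t})$ solves the Fokker--Planck equation
of~\eqref{eq:reverse} with control $u^\kappa_{T-t}$.

We use the superposition principle of~\cite{brs}.  It applies to any weakly
continuous probability solution of a Fokker--Planck equation with locally
integrable coefficients $(a,b)$ for which $(|a|+|b\cdot x|)/(1+|x|)^2$ is
integrable, both with respect to that solution.  It states that the solution is
the marginal flow of a solution of the martingale problem.  The torus is covered
by embedding it in $\R^{2d}$.  Here the reference drift has linear growth, and
$u^\kappa$ is square integrable on $[\delta,T]$ by Proposition~\ref{prop:fisher}
or Theorem~\ref{thm:score}(i).  So~\eqref{eq:reverse} with control
$u^\kappa_{T-t}$ has a weak solution $Y^*$ with marginals $\mu_{T-t}$.

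Stop $Y^*$ when $\int|u^\kappa-w|^2dt$ reaches $n$, apply Girsanov's theorem, and
let $n\to\infty$, as in~\cite{chen,nakano}.  Uniqueness in law for the bounded
control $w$ and lower semicontinuity of relative entropy give
\[
 D_{KL}\big(\mathcal L(Y^*)\,\|\,\mathcal L(Y)\big)
 \le\frac12\int_\delta^T\E|u^\kappa_t(X_t)-w(T-t,X_t)|^2dt .
\]
Pinsker's inequality finishes the proof.
\end{proof}

\subsection{Two-candidate integrator}

We simulate~\eqref{eq:reverse} on a block $[a,b]$ on which $|w|\le B$.  Suppose
that each reference step inside the block, from $y$ at time $r$ to $Y$ at time
$s$, carries a weight $M$ with
\begin{equation}\label{eq:hyp}
 \sqrt{s-r}\,\widehat\sigma(r,y)\tp\nabla P_{r,s}f(y)=\E[f(Y)M],
 \qquad \sup_{|\xi|=1}\|\xi\cdot M\|_q\le\lambda/e .
\end{equation}
Put $\gamma:=2\lambda B$.  The integrator has three steps.
\begin{enumerate}
\item Draw independent standard exponential variables $E_1,E_2,\dots$.  Set
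$s_0:=b$ and $s_i:=s_{i-1}-(E_i/2\gamma)^2$.  Let $N$ be the last index with
$s_N>a$.
\item Move from time $a$ to time $s_N$ by one reference step.
\item For $i=N,\dots,1$, let $y$ be the state at time $s_i$.  Draw two
independent reference steps $(Y,M)$ and $(\widetilde Y,\widetilde M)$ to time
$s_{i-1}$, and put
\[
 \Theta:=\gamma^{-1}w(s_i,y)\cdot(M-\widetilde M).
\]
Move to $Y$ with probability $\frac12(1+\Pi_1\Theta)$, and to $\widetilde Y$
otherwise.
\end{enumerate}
The grid is laid down backward from the end of the block.  The control is
evaluated $N$ times.

\subsection{Discretization error}

No continuity of the control is needed, in time or in space.

\begin{thm}[Main estimate: error on one block]\label{thm:disc}
Assume~\eqref{eq:hyp}.  Let $\pi_t$ be the marginals of a solution
of~\eqref{eq:reverse}, and let $\hat\pi_b$ be the output law of the integrator
started from $\pi_a$.  Then
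\[
 D_{TV}(\pi_b,\hat\pi_b)\le e^{-q}\,\E N,\qquad
 \E N\le e\,\big\lceil16\lambda^2B^2(b-a)\big\rceil .
\]
\end{thm}

\begin{proof}
Let $a\le r<s\le b$ and $f\in C_b^\infty$.  It\^o's formula for $P_{t,s}f(Y_t)$
gives
\[
 \pi_s(f)=\pi_r(P_{r,s}f)
 +\int_r^s\pi_t\big(w\cdot\widehat\sigma\tp\nabla P_{t,s}f\big)\,dt .
\]
The left side does not depend on $r$, so we may average over
$r=R:=a\vee(s-(E_1/2\gamma)^2)$.  For $a<t<s$ we have
$\PP(R<t)=e^{-2\gamma\sqrt{s-t}}$.  This is $\gamma^{-1}\sqrt{s-t}$ times the
density of $R$ at $t$.  By Fubini's theorem and~\eqref{eq:hyp},
\begin{equation}\label{eq:renewal}
 \pi_s=\E\big[\pi_RQ^\circ_{R,s}\big],\qquad
 Q^\circ_{r,s}f(y):=\E\Big[f(Y)\big(1+\mathbf 1_{\{r>a\}}\gamma^{-1}w(r,y)\cdot M\big)\Big].
\end{equation}

Let $Q_{r,s}$ be the kernel of the integrator, so that
$Q_{a,s}=Q^\circ_{a,s}$.  For $r>a$, exchanging the two candidates changes the
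sign of $\Theta$.  Hence $Q_{r,s}f(y)=\E[f(Y)(1+\Pi_1\Theta)]$.  Taking $f=1$
in~\eqref{eq:hyp} gives $\E\widetilde M=0$, so
$Q^\circ_{r,s}f(y)=\E[f(Y)(1+\Theta)]$.  Since $\|\Theta\|_q\le1/e$,
\[
 |Q_{r,s}f-Q^\circ_{r,s}f|\le\|f\|_\infty\,\E(|\Theta|-1)_+
 \le e^{-q}\|f\|_\infty .
\]

Let $\hat\pi_s$ be the output law when the block ends at $s$.  By construction,
$\hat\pi_s=\E[\hat\pi_RQ_{R,s}]$ and $\hat\pi_a=\pi_a$.  Comparing
with~\eqref{eq:renewal}, we find that $\Delta(s):=D_{TV}(\pi_s,\hat\pi_s)$
satisfies
\[
 \Delta(s)\le\E\big[\mathbf 1_{\{R>a\}}\big(\Delta(R)+e^{-q}\big)\big].
\]
After $n$ iterations, $\Delta(b)\le e^{-q}\E N+\PP(N\ge n)$.  Each gap is at
least $1/(4\gamma^2)$ with probability $1/e$, and
$\lceil4\gamma^2(b-a)\rceil$ such gaps exhaust the block.  This bounds $\E N$.
Now let $n\to\infty$.
\end{proof}

\subsection{End-to-end bounds}

The full sampler starts from $\nu$ and runs the integrator block by block, with
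a clipped learned score as control.  From now on $N$ is the total number of
evaluations of $\mathbf s$.  The parameters depend on the data only through an
upper bound on $J_1$ or $\bar J$.

\begin{thm}[Cost of reversing a diffusion]\label{thm:main}
Assume \textup{(F)} and let $0<\varepsilon\le\frac12$.  In each case below, the
parameters can be chosen so that the conclusion holds for every Borel
$\mathbf s$ and every initial law $\nu$.
\begin{enumerate}
\item[\textup{(i)}] Assume \textup{(H)}, and let $0<\delta<T\wedge1$.  For
arbitrary data,
\[
 D_{TV}(\mu_\delta,\hat\mu)\le D_{TV}(\nu,\mu_T)+\tfrac12\mathcal E_\delta+\varepsilon,
 \qquad
 \E N\le\Lambda^2\Big(K\log\frac{2\Lambda}{\varepsilon\delta}\Big)^C .
\]
\item[\textup{(ii)}] Assume \textup{(H)} and \textup{(D)}.
Then~\eqref{eq:goal} holds with
\[
 \E N\le\Lambda^2\Big(K\log\frac{\Lambda(2+J_1)}\varepsilon\Big)^C .
\]
\item[\textup{(iii)}] Assume \textup{(S)} and \textup{(D)}.
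Then~\eqref{eq:goal} holds with
\[
 \E N\le\Big(\frac{1+\bar J}{\varepsilon^2}\Big)^{1/(k+1)}
 \Big(K\log\frac{2+\bar J}\varepsilon\Big)^C .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Step 1: the reference system.
In cases (ii) and (iii), put $\delta:=\varepsilon^2K^{-C_0}/(1+J_1)$, where $C_0$
is chosen below.  If $\delta\ge T$, no blocks are needed and the argument applies
with $w=0$.

In cases (i) and (ii), take $\kappa=0$.  Time reversal only changes the sign of
$\ad_0$, so the reference system satisfies (H).

In case (iii), take
\[
 \kappa:=\varepsilon K^{-C_0}(1+\bar J)^{-1/2},\qquad\Lambda:=\kappa^{-1/(k+1)} .
\]
By (S), every bracket $\widehat V_\alpha$ of degree $k+1$ or $k+2$ of the
reference system is bounded by $K^C$, together with its gradient.  Write it as
\[
 \widehat V_\alpha=\sum_{l=1}^d\kappa^{-1}(e_l\cdot\widehat V_\alpha)\,\widehat V_{m+l}.
\]
The fields $\widehat V_{m+l}$ have degree zero, and
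$\kappa^{-1}\le\Lambda^{\|\alpha\|}$.  So the reference system again satisfies
(H), with $K^C$ in place of~$K$.

Step 2: the blocks.
Put
\[
 q:=C_1\log\frac{K\Lambda}{\varepsilon\delta},\qquad
 \lambda:=(Kq)^{C_2},\qquad\tau:=\Lambda^{-2}(Kq)^{-C_2}.
\]
Fix $C_2$ so that Theorem~\ref{thm:ibp} gives~\eqref{eq:hyp} on intervals of
length at most $\tau$, and Theorem~\ref{thm:score} holds for $h\le\tau$ with
$\lambda/e$ in place of $(Kq)^C$.  In forward time, define
\[
 t_0:=\delta,\qquad h_i:=t_i\wedge\tau,\qquad t_{i+1}:=(t_i+h_i)\wedge T,
 \qquad B_i:=\lambda h_i^{-1/2},
\]
and stop when $t_n=T$.  Then $n\le2+T/\tau+\log_2(1/\delta)$.  For
$t\in[t_i,t_{i+1})$, let $w(T-t,\cdot):=\Pi_{B_i}\mathbf s(t,\cdot)$, with zero
components along the added noise.  For $t<\delta$, let $w(T-t,\cdot):=0$.

Run the integrator on the blocks $[T-t_{i+1},T-t_i]$.  In cases (ii) and (iii),
finish with one reference step on $[T-\delta,T]$.  Theorem~\ref{thm:disc} gives
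\[
 \E N\le50n\lambda^4\le\Lambda^2(Kq)^C .
\]
Since $\Lambda^2=\kappa^{-2/(k+1)}$ in case (iii), this is the stated cost in
all three cases.  Markov kernels contract TV.  So the output is within
\begin{equation}\label{eq:err1}
 D_{TV}(\nu,\mu_T)+50n\lambda^4e^{-q}
\end{equation}
of the solution of~\eqref{eq:reverse} started from $\mu_T$.

Step 3: the control error.
Apply Theorem~\ref{thm:score} on $[t_i,t_{i+1})$ with $h=h_i$, setting $u''=0$
in cases (i) and (ii).  Projections are $1$-Lipschitz, so
\[
 |u_t-\Pi_{B_i}\mathbf s|\le|u_t-\mathbf s|+(|u_t'|-B_i)_++|u_t''| .
\]
Since $\|u'_t(X_t)\|_q\le B_i/e$, the middle term has mean square at most
$B_i^2e^{-q}$.  In case (iii), $h_i^{(k+1)/2}\le\kappa$.  Hence $u_t''$ and
$\frac\kappa2\nabla\log p_t$ both have $L^2$ norm at most
$K^C\kappa(1+\bar J)^{1/2}$.  In cases (ii) and (iii),
Proposition~\ref{prop:fisher} gives $\E|u_t(X_t)|^2\le K^C(1+J_1)$ for
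$t\le\delta$.

By Minkowski's inequality, the bound of Proposition~\ref{prop:girsanov} is at
most
\begin{equation}\label{eq:err2}
 \tfrac12\mathcal E_\delta+\lambda\sqrt{ne^{-q}}
 +K^C\kappa(1+\bar J)^{1/2}+K^C\delta^{1/2}(1+J_1)^{1/2}.
\end{equation}
The last two terms are absent in case (i).  In the other cases the proposition
is applied on all of $[0,T]$.  Choose $C_0$ so that these two terms add up to at
most $\varepsilon/2$.  Then choose $C_1$ so that the terms containing $e^{-q}$
in~\eqref{eq:err1} and~\eqref{eq:err2} add up to at most $\varepsilon/2$.
\end{proof}

\begin{rem}[What is counted]\label{rem:cost}
As in the query model of~\cite{wz}, only score evaluations are counted.  The
reference step is treated as exact, like the linear part of an exponential
integrator.  For linear dynamics with additive noise, one may replace $M$ by
$\E[M\mid Y]$, and the step is then an explicit Gaussian draw.

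In general, a numerical solver can be used if (D) holds and
$\mathbf s(t,\cdot)$ is continuous.  Suppose that its output converges in law to
$(Y,M)$ as its mesh tends to zero and its starting point tends to $y$.  The
selection probability is continuous, so induction along the grid shows that the
sampler converges in law to $\hat\mu$.  Adding independent $N(0,\eta^2I_d)$ noise
to the final sample upgrades this to TV convergence, at an extra error of at
most $\frac12\eta\sqrt{J_1}$.  A fine enough solver therefore
attains~\eqref{eq:goal} with $2\varepsilon$ and the same $N$.  We do not bound
its arithmetic cost.
\end{rem}

\subsection{A lower bound without the bracket condition}\label{sec:lower}

The power of $\bar J$ in Theorem~\ref{thm:main}(iii) cannot be replaced by a
power of its logarithm.  The reason is that a degenerate diffusion can imitate a
jump process on a large alphabet, in which one score evaluation tests only one
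transition.  Below, an algorithm may be randomized and adaptive, and may query
any point.  It knows everything except the index $i$.

\begin{thm}[Polynomial lower bound]\label{thm:lower}
Let $r\ge1$ and $n$ be integers, with $n$ large enough in terms of $r$.  There
are a forward diffusion on $\mathbb T^2$,
\[
 dx_t=dW_t,\qquad dy_t=b(t,x_t)\,dt,\qquad t\in[0,1],
\]
with $b$ smooth and $\|b\|_{C^r}\le C_r/n$, a law $\nu$, and pairs
$(\mu^i_{data},\mathbf s^i)$, $i\in\mathbb Z_n$, each satisfying
\[
 J_1\le n^{161r},\qquad D_{TV}(\nu,\mu_T)+\mathcal E^2\le C/n ,
\]
with the following property.  Any algorithm with $\E N\le n/200$ on every pair
has $D_{TV}(\mu^i_{data},\hat\mu)\ge\frac14$ on some pair.  Here $C$ is
universal.
\end{thm}

\begin{proof}
Step 1: construction.
Put
\[
 L:=n^5,\quad\varrho:=n^{-4},\quad\theta:=n^{-12},\quad
 h:=\theta^2L^{-3}=n^{-39},\quad\eta:=n^{-41-39r}.
\]
Let $\phi\le2$ be a smooth probability density with compact support in $(0,1)$
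and $J(\phi)<\infty$.  Let $\psi:\R\to[0,1]$ be smooth and $1$-periodic, equal to
one on $[0,\varrho]+\mathbb Z$ and to zero at distance at least $\theta$ from
this set, with $\|\psi\|_{C^l}\le C_l\theta^{-l}$.  With $t_j:=(j-1)/L$, define
\[
 b(t,x):=\sum_{j=1}^L(j\bmod n)\,\frac\eta h\,
 \phi\Big(\frac{t-t_j}h\Big)\psi(Lx).
\]
Then $\|b\|_{C^r}\le C_rn\eta h^{-1-r}=C_r/n$.  The drift acts only in the
\emph{windows} $[t_j,t_j+h]$.  In the \emph{pauses} $(t_j+h,t_{j+1})$, the density
follows the heat equation in $x$.

The \emph{label} of $y$ is $\ell(y):=\lfloor y/\eta\rfloor\bmod n$.  Write
$\{\cdot\}$ for the fractional part.  The $i$th data density is
\[
 p_0(x,y):=\tfrac12+\tfrac n2\,\mathbf 1_{\{\ell(y)=i\}}\,\phi(\{y/\eta\}).
\]
It gives label $i$ probability at least $\frac12$, and
$J_1\le\eta^{-2}J(\phi)\le n^{161r}$.  Let $\nu$ have density
$\frac12+\frac12\phi(\{y/\eta\})$.  Lebesgue measure is invariant, so
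$\frac12\le p_t\le2n$ for all $t$.

Step 2: a jump process.
Let $\omega_j$ be the law on $\mathbb Z_n$ of $\sum_{l\le j}l\xi_l$, where the
$\xi_l$ are independent Bernoulli variables with mean $\varrho$.  Let
$A:=\{x:\{Lx\}\le\varrho\}$, and put
\[
 g_j(y):=\tfrac12+\tfrac n2\,\omega_j(\ell(y)-i)\,\phi(\{y/\eta\}),\qquad
 G_j(x,y):=g_{j-1}\big(y-j\eta\mathbf 1_A(x)\big).
\]
Then $g_0=p_0$, and $g_j$ is the average of $G_j$ over $x$.

Group the indices into rounds of $n$ consecutive values.  Consider the event
that some round contains two jumps, or that the unfinished round at index $j$
contains one.  Its probability is at most
$(L/n)(n\varrho)^2+n\varrho\le2n^{-2}$.  Given exactly one jump in a complete
round, the shift in that round is uniform on $\mathbb Z_n$.  Off this event,
the law of the sum is therefore a mixture of the point mass at $0$ and the
uniform law.  Hence $|\omega_j(l)-\omega_j(l')|\le2n^{-2}$ for nonzero $l,l'$.
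It follows that
\begin{equation}\label{eq:flat}
 |G_j(x,y)-g_{j-1}(y)|\le\tfrac2n\mathbf 1_A(x)
 \qquad\text{if }\ell(y)\notin\{i,i+j\}.
\end{equation}
The probability of no jump at all is at most $e^{-n}$.  So the law with density
$g_L$ is within $2n^{-2}+e^{-n}$ of $\nu$ in TV.

Step 3: comparison with the diffusion.
Start the diffusion at time $t_j$ from the density $g_{j-1}(y)$.  Then the
$x$-coordinate is uniform, and its path is independent of $y_{t_j}$.  The
function $\psi(Lx_t)$ equals $\mathbf 1_A(x_{t_j+h})$ throughout the window, with
two exceptions.  Either $Lx_{t_j+h}$ is within $2\theta$ of
$\{0,\varrho\}+\mathbb Z$, or $L|W_t-W_{t_j+h}|$ exceeds $\theta$ in the window.
These have total probability at most $8\theta+4e^{-L/2}$.  So the density at the
end of the window is within $C\theta$ of $G_j$ in $L^1$.

The function $G_j$ has period $1/L$ in $x$, and the pause lasts at least
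$1/(2L)$.  The heat flow brings $G_j$ within $Ce^{-L}$ of $g_j$.  By induction
and $L^1$ contraction,
\begin{equation}\label{eq:close}
 \|p_{t_j+h}-G_j\|_1+\|p_{t_{j+1}}-g_j\|_1\le CL\theta,\qquad1\le j\le L .
\end{equation}
In particular, $D_{TV}(\nu,\mu_T)\le C/n$.

Step 4: the learned score.
Let $\Sigma_i$ be the set of $(t,x,y)$ such that, for some $j$, the time $t$ lies
in pause $j$ and $\ell(y)\in\{i,i+j\}$.  Let $\mathbf s^i$ equal the true score
$\partial_xp_t/p_t$ on $\Sigma_i$, and zero elsewhere.  Since $p_t\ge\frac12$,
\[
 \mathcal E^2\le2\int_{\Sigma_i^c}|\partial_xp_t|^2\,dx\,dy\,dt .
\]

For the windows, use $\frac d{dt}\|p_t\|_2^2=-\|\partial_xp_t\|_2^2$.  We have
$\|G_j\|_2=\|g_{j-1}\|_2$, and all densities are bounded by $2n$.
So~\eqref{eq:close} gives
\[
 \int_{t_j}^{t_j+h}\|\partial_xp_t\|_2^2\,dt
 =\|p_{t_j}\|_2^2-\|p_{t_j+h}\|_2^2\le CnL\theta .
\]
In pause $j$, the energy identity holds for each fixed $y$, and we may subtract
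the constant $g_{j-1}(y)$.  By~\eqref{eq:flat} and~\eqref{eq:close}, this pause
contributes at most
\[
 \int_{\ell(y)\notin\{i,i+j\}}\big(p_{t_j+h}(x,y)-g_{j-1}(y)\big)^2dx\,dy
 \le8\varrho n^{-2}+CnL\theta .
\]
Summing over $j$ gives
$\mathcal E^2\le16L\varrho n^{-2}+CnL^2\theta\le C/n$.

Step 5: counting queries.
Abort the algorithm, with a fixed output, if it attempts more than $n/20$
queries.  By Markov's inequality, this changes each output law by at most
$\frac1{10}$.  Fix the internal randomness and run the algorithm with the score
identically zero.  Each query lies in $\Sigma_i$ for at most two values of $i$.
For every $i$ not hit in this way, the run with $\mathbf s^i$ is identical, and
the output has label $i$ for at most one such $i$.

Averaged over $i$, the original algorithm thus outputs label $i$ with
probability at most $\frac1{10}+\frac1{10}+\frac1n\le\frac14$.  The $i$th data
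law gives this label probability at least $\frac12$.
\end{proof}

Take $k=r-3$ in Theorem~\ref{thm:main}(iii).  At a small fixed accuracy, the
worst-case cost for coefficients bounded in $C^r$ then grows like a power of
$J_1$ with exponent between $1/(161r)$ and $1/(r-2)$.

\begin{cor}[No common rate for smooth coefficients]\label{cor:smooth}
Let $\varphi(J)=J^{o(1)}$ as $J\to\infty$.  There are a single $C^\infty$ forward
diffusion on $\mathbb T^3$ and a sequence $J\to\infty$ along which TV error below
$\frac14$ requires more than $\varphi(J)$ expected evaluations in the worst
case.  The hard instances have $J_1\le J$, and their initialization and score
errors tend to zero.
\end{cor}

\begin{proof}
Add a coordinate $z$ that does not move.  Take smooth functions $\chi_r(z)$,
$r\ge1$, with disjoint supports, each equal to one on an interval $I_r$.  Fix a
density supported in $I_r$ with finite Fisher information $j_r$.  Let $b_r$ be
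the drift of Theorem~\ref{thm:lower}, with $n=n_r\ge r$ so large that
\[
 \|\chi_rb_r\|_{C^r}\le2^{-r},\qquad j_r\le n_r^{161r},\qquad
 \varphi(2n_r^{161r})<n_r/200 .
\]
The drift $\sum_r\chi_rb_r$ is smooth.  Give $z$ the chosen density on $I_r$,
independently of $(x,y)$, and let the learned score ignore $z$.  The problem is
then that of Theorem~\ref{thm:lower}, with $J_1\le2n_r^{161r}$.
\end{proof}

\section{Specializations}\label{sec:special}

\subsection{Elliptic and hypoelliptic dynamics}

\begin{cor}[Uniform H\"ormander condition]\label{cor:horm}
Suppose that the brackets of degree at most $k+2$ and their gradients are
bounded by $K$, and that
$H:=\sum_{\beta\in\mathcal A}V_\beta V_\beta\tp\succeq K^{-1}I_d$.  Then
Theorem~\textup{\ref{thm:main}(i)--(ii)} holds with $\Lambda=1$.
\end{cor}

\begin{proof}
Condition (H) holds with $c_{\alpha\beta}:=V_\beta\tp H^{-1}V_\alpha$ and with
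$K^C$ in place of $K$.
\end{proof}

\begin{ex}[Elliptic noise]
With $k=0$, the corollary covers uniformly elliptic state-dependent noise with a
bounded drift.  If $\sigma$ depends only on time, the only brackets to check are
$\partial_tV_i-(\nabla V_0)V_i$, so the drift may be nonlinear and unbounded.
For smooth coefficients, this includes the class of~\cite{nakano} and both
extensions proposed there, with no kernel or endpoint hypothesis.
\end{ex}

\begin{ex}[Nonlinear kinetic noising]
Let $dx=v\,dt$ and $dv=(F(x)-v)\,dt+\sqrt2\,dW$, where the derivatives of $F$ of
positive order are bounded.  The fields $V_i=\sqrt2\,\partial_{v_i}$ and
$\ad_0V_i=\sqrt2(\partial_{v_i}-\partial_{x_i})$ are constant and span the space.
The only other nonzero brackets of degree at most four are $(\nabla V_0)^2V_i$.
So the corollary applies with $k=2$, and the velocity score alone gives
polylogarithmic cost.
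\end{ex}

\subsection{Real-analytic dynamics}

\begin{cor}[Analytic coefficients]\label{cor:analytic}
Let the fields be real analytic in a neighborhood of $[0,T]\times\mathbb T^d$.
Then Theorem~\textup{\ref{thm:main}(i)--(ii)} holds with $\Lambda=1$ and some
$k,K$, whatever the rank of the brackets.
\end{cor}

\begin{proof}
This is the classical Noetherian argument.  At each point $z$, the modules of
analytic germs generated by the brackets of degree at most $l$ stabilize at some
$l=k_z$.  On a neighborhood $O_z$, the finitely many brackets of degree $k_z+1$
and $k_z+2$ are then combinations of those of degree at most $k_z$.  By the
Leibniz rule, the $C^\infty(O_z)$-module generated by the latter is stable under
each $\ad_j$.  It therefore contains every bracket.  A finite cover and a
partition of unity give (H), with $k$ the largest $k_z$ in the cover.
\end{proof}

\subsection{Coordinatewise noising}

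The usual forward processes apply one small system to each coordinate, or to
each position--velocity pair, independently.

\begin{cor}[Nearly linear dependence on the dimension]\label{cor:product}
Let the forward dynamics consist of $n$ copies of a system satisfying
\textup{(F)} and \textup{(H)} with $\Lambda=1$, driven by independent noises.  For
arbitrary data on the product space, the error bound of
Theorem~\textup{\ref{thm:main}(i)} holds with
\[
 \E N\le n\Big(K\log\frac{2n}{\varepsilon\delta}\Big)^C ,
\]
where $K$ and $C$ refer to one copy.
\end{cor}

\begin{proof}
Concatenate the weights of the copies.  Conditioning on all copies but one
proves~\eqref{eq:ibp1} and~\eqref{eq:ibp2} for the product.  The blocks of $M$
are independent and centered.  So the Marcinkiewicz--Zygmund inequality gives
$\|\xi\cdot M\|_q\le(Kq)^C|\xi|$, and~\eqref{eq:hyp} holds with no factor
depending on $n$.  Also $\|M'\|_q\le\sqrt n\,(Kq)^C$.  Repeat the proof of
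Theorem~\ref{thm:main}(i) with each $B_i$ multiplied by $\sqrt n$ and with
$q=C_1\log(Kn/(\varepsilon\delta))$.
\end{proof}

This includes critically damped Langevin noising~\cite{cld} and its
coordinatewise nonlinear versions.  In the closely related grid model
of~\cite{wz}, nearly linear dependence on the dimension is necessary even for
Gaussian noising, when the score error is comparable to the tolerance.

\section{Conclusion}\label{sec:conclusion}

For data of finite Fisher information, every forward diffusion with
$C_b^\infty$ coefficients can be reversed to any order from a score that is
accurate only in mean square.  Finitely generated brackets make the cost
polylogarithmic, and smoothness alone does not.

These results concern a new sampler and count only score evaluations.  They do
not estimate the mixing term $D_{TV}(\nu,\mu_T)$.  The lower bound concerns the
dependence on $J_1$ at fixed accuracy.  The exact exponent for $C^r$
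coefficients, and the best dependence on $\varepsilon$ at fixed $J_1$, remain
open.

\end{document}
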